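# A Transfer Theorem for Linear Private Retrieval with Colluding Servers, Eavesdroppers or Coded Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear private retrieval problem, a user wants some linear combinations of $K$ messages, may know others, and must hide the whole request from the servers. Private information retrieval (PIR), multi-message PIR and private computation are examples. We show that every such problem has one function $\Delta$ that gives the optimal download cost of one-round linear schemes in three kinds of system. With replicated storage and a collusion pattern of fractional covering number $\tau$, the cost is $\Delta(1/\tau)$. With non-colluding servers storing an $[N,M]$ MDS code, it is $\Delta(M/N)$. With replicated storage and $T$ colluding, $E$ eavesdropped, $B$ Byzantine and $U$ unresponsive servers, it is $\frac{N-U}{n}\Delta\big(\frac{T-E}{n}\big)$, where $n=N-U-2B-E\ge1$ and the argument is clipped to $[0,1]$. The proof converts schemes into one another, so it applies even when the capacity is unknown.

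Three further results concern all one-round zero-error schemes, linear or not. We find the capacity of retrieving $P$ messages in all three systems when $P$ divides $K$. We find the capacity of PIR from non-colluding MDS-coded servers with an eavesdropper, which shows that an eavesdropper breaks the equivalence of coding and collusion. Finally, we give a problem in which nonlinear schemes break this equivalence, so linearity cannot be dropped from the main theorem.

## 1 Introduction

Sun and Jafar [1] showed that privately retrieving one of $K$ messages from $N$ replicated servers costs
$$1+r+\cdots+r^{K-1}\tag{1}$$
downloaded symbols per message symbol, where $r=1/N$. The same expression has since appeared in many other models. Three lines of work are relevant here.

The first concerns colluding servers. If any $T$ servers may collude, (1) holds with $r=T/N$ [2]. For an arbitrary collusion pattern, it holds with $1/r$ equal to the fractional covering number of the pattern [3].

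The second concerns adversaries. Unresponsive servers [2] and Byzantine servers [4] reduce the effective number of servers. Wang, Sun and Skoglund [5] considered an eavesdropper on $E<T$ servers and found the cost to be $N/(N-E)$ times (1), with $r=(T-E)/(N-E)$. They pointed out that this looks like a system with $E$ fewer servers and also $E$ fewer colluders. Symmetric PIR with eavesdroppers is treated in [6], [7].

The third concerns coded storage. For non-colluding servers storing an $[N,M]$ MDS code, (1) holds with $r=M/N$ [8]. Thus the code dimension acts like the number of colluders. A conjectured formula for coding and collusion together [9] was refuted in [10]. Sun and Zhang [11] recently established it for a restricted class of linear schemes in a range of parameters.

These results were obtained by solving each model and comparing the answers. That method is unavailable when the basic problem is unsolved. For instance, the capacity of retrieving $P$ messages from non-colluding servers was found in [12] for $P\ge K/2$ and for $P\mid K$, and further schemes appear in [13]. Extensions to collusion achieve capacity for $P\ge K/2$ [14], [11]. Private computation [15] and private side information [16] have required their own constructions.

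The main contribution of this work is to show that, for linear schemes, the coincidences above come from reductions that hold for every linear retrieval problem. The problem determines a function $\Delta$, and the system determines only its argument and a prefactor. In particular, the reading suggested in [5] becomes an equivalence of schemes in both directions. We know of no earlier reduction of this generality. We then derive new exact capacities and establish two limits of the equivalence.

Several tools are borrowed. Scrambling by a random invertible matrix is from [2], MDS-coded masks are from [5], [6], and the linear program is from [3]. Symmetrization by running several copies of a scheme is used in [17], and simulating one set of parties by another is classical in secure computation [18]. The central new step is to let one server answer the queries of an entire coalition on a coded database.

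### 1.1 Notations

We write $[a:b]=\{a,\dots,b\}$, $X_{\mathcal I}=(X_i)_{i\in\mathcal I}$ and $x^+=\max(x,0)$. Horizontal concatenation of matrices is $[\,\cdot\mid\cdot\,]$, the Kronecker product is $\otimes$, and $GL_L$ is the group of invertible $L\times L$ matrices. Entropies are in $q$-ary units.

## 2 Problem Setup

**Requests.** The database is a uniform matrix $W\in\mathbb F_q^{K\times L}$ whose rows are the messages $W_1,\dots,W_K$. For a subspace $\Lambda\subseteq\mathbb F_q^K$, let $\Lambda W=(vW)_{v\in\Lambda}$. A *problem* is a finite set of requests $\theta$, each given by subspaces $\Sigma_\theta\subseteq\Lambda_\theta\subseteq\mathbb F_q^K$. The user knows $\Sigma_\theta W$ and wants $\Lambda_\theta W$. We assume
$$\delta=\max_\theta\,(\dim\Lambda_\theta-\dim\Sigma_\theta)>0 .$$
Files of unequal lengths are modeled by groups of rows.

**Storage.** Under replication, each of $N$ servers stores $W$. Under $[N,M]$ MDS coding, $W=[W^{(1)}|\cdots|W^{(M)}]$ and Server $j$ stores
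$$Y_j=\sum_t c_{j,t}W^{(t)}=W(c_j\otimes\mathbf I),$$
where any $M$ of the column vectors $c_j\in\mathbb F_q^M$ are independent. The servers may also share a key $S$, a finite random variable independent of $W$.

**Schemes.** A scheme chooses $L$ and has one round. The user draws $\omega$ uniformly from a finite set $\Omega$, independently of $(W,S)$, and computes queries $Q=Q_{[1:N]}$ from $(\theta,\omega)$. The query $Q_j$ is a function from the contents of Server $j$ to vectors over $\mathbb F_q$, whose length may depend on the query. Its value is the answer $A_j$, and $A=A_{[1:N]}$. A scheme is *linear* if $S$ is uniform on some $\mathbb F_q^s$ and all queries are linear maps. The requirements are as follows.

- **Privacy.** For each permitted coalition $\mathcal T$, the distribution of $Q_{\mathcal T}$ does not depend on $\theta$. Every single server is a permitted coalition.
- **$E$-security.** For each $\theta$ and each set $\mathcal E$ of $E$ servers, the prescribed answers satisfy $I(W;Q_{\mathcal E},A_{\mathcal E})=0$.
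- **Correctness.** The user recovers $\Lambda_\theta W$ with zero error, even if $U$ answers are missing and up to $B$ others are replaced arbitrarily.

When $E=0$ the key can be fixed to a constant, and we omit it. The expected length $D_j$ of $A_j$ does not depend on $\theta$. The *cost* is
$$\max_{|\mathcal U|=U}\ \frac1L\sum_{j\notin\mathcal U}D_j .$$
Its infimum is $D^*$ over all schemes and $D^{\rm lin}$ over linear schemes. The capacity is $\delta/D^*$.

**Systems.** Parameters that are not mentioned are zero.

- **System I.** Storage is replicated, and the coalitions form a family $\mathcal P$ closed under taking subsets. Its fractional covering number is
$$\tau=\min\Big\{\sum_{\mathcal T}x_{\mathcal T}:x\ge0,\ \sum_{\mathcal T\ni j}x_{\mathcal T}\ge1\ \forall j\Big\}=\max\Big\{\sum_jy_j:y\ge0,\ \sum_{j\in\mathcal T}y_j\le1\ \forall\mathcal T\in\mathcal P\Big\}.$$
The *$(n,m)$ threshold system* has $n$ servers of which any $m$ may collude, and $\tau=n/m$.
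- **System II.** Storage uses an $[N,M]$ MDS code, and servers do not collude.
- **System III.** Storage is replicated, any $T\in[1:N]$ servers may collude, and $E,B,U\ge0$ satisfy $n=N-U-2B-E\ge1$.

Two facts will be used in the converses.

**(F1)** For a coalition $\mathcal T$ and a fixed function $Z$ of $(W,S)$, the entropy $H(A_{\mathcal T}|Z,Q)$ does not depend on $\theta$. Indeed, it is the expectation of a function of $Q_{\mathcal T}$.

**(F2)** With coded storage, any $M$ answers are independent given $(\Lambda W,S,Q)$, for every subspace $\Lambda$. Indeed, the $M$ shares $Y_j$ are independent, and knowing $\Lambda W$ is equivalent to knowing each $\Lambda Y_j$.

## 3 Main Results

**Theorem 1.** *Every problem has a function $\Delta$ on the rationals in $[0,1]$ such that the optimal cost of linear schemes is as follows.*

| System | Ratio $r$ | $D^{\rm lin}$ |
|---|---|---|
| I | $1/\tau$ | $\Delta(r)$ |
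| II | $M/N$ | $\Delta(r)$ |
| III | $\min\{1,(T-E)^+/n\}$ | $\frac{N-U}{n}\Delta(r)$ |

*In System III, every linear scheme has $H(S)/L\ge\frac En\Delta(r)$, and this key size and the optimal cost can be approached together. Moreover, $\Delta(0)=\delta$, the function $\Delta(r)$ is nondecreasing, and $(1-r)\Delta(r)$ is nonincreasing.*

For a problem without side information, define the *chain bound*
$$\underline\Delta(r)=\max_{\theta_1,\theta_2,\dots}\ \sum_{i\ge1}r^{i-1}\delta_i,\qquad \delta_i=\dim\sum_{h\le i}\Lambda_{\theta_h}-\dim\sum_{h<i}\Lambda_{\theta_h},$$
where the maximum is over orderings of the requests. This is the usual form of a PIR converse [1], [3], [19].

**Theorem 2.** *For a problem without side information, the costs in Theorem 1 with $\underline\Delta$ in place of $\Delta$ are lower bounds on $D^*$. For the retrieval of any $P$ of $K$ messages with $P\mid K$,*
$$\Delta(r)=\underline\Delta(r)=P\,(1+r+\cdots+r^{K/P-1}).$$
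*Hence for this problem Theorem 1 gives $D^*$ in all three systems.*

**Theorem 3.** *Consider retrieving one of $K$ messages from non-colluding servers that store any $[N,M]$ MDS code with $M<N$ and share a key. Let $0\le E<N$ and $B=U=0$. The capacity is*
$$C=\begin{cases}\dfrac{1-M/N}{1-\left(\frac MN\right)^{K-1}\frac{M-E}{N-E}},&E\le M,\\[3mm] 1-\dfrac EN,&E\ge M.\end{cases}$$

**Theorem 4.** *There is a problem over $\mathbb F_2$, whose demands and side information are sets of messages, with $D^*=9$ in the $(3,2)$ threshold system and $D^*>9$ in System II with the $[3,2]$ parity-check code.*

**Observation 1.** Taking $P=1$ in Theorem 2 recovers the capacity formulas of [1]–[5] and [8], all with zero error.

**Observation 2.** A linear scheme for one system yields a scheme for every system with the same ratio. For example, every problem has the same linear capacity with two non-colluding servers, with $2T$ servers of which any $T$ collude, and with any rate-$1/2$ MDS code without collusion.

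**Observation 3.** If linear schemes attain the chain bound in one system, they are optimal among all schemes in every system with that ratio. For $P\ge K/2$, the linear schemes of [11], [14] attain the chain bound $P+r(K-P)$ in threshold systems. That case therefore extends to eavesdroppers and to arbitrary collusion patterns too.

**Observation 4.** For $T=M>E$, the capacity in [5] equals
$$\frac{1-M/N}{1-\left(\frac{M-E}{N-E}\right)^K}.$$
The capacity in Theorem 3 is strictly larger when $0<E<M$ and $K\ge2$. The gain arises because a single server cannot tell how its masks relate to those of other servers. Theorem 3 hides the messages from the eavesdropper and hides the request only from individual servers.

## 4 Proof of Theorem 1: Converting Schemes

### 4.1 Elemental case $N=3$, $T=2$, $E=1$

We will see that a linear scheme for two non-colluding servers can be put, at the same cost, into the following form. There is one linear map $\Phi$, and request $\theta$ is decoded from $\Phi(W\mathbf F_1^\theta)$ and $\Phi(W\mathbf F_2^\theta)$, where both matrices $\mathbf F_i^\theta$ are invertible.

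Over a large field, choose $\lambda\ne0$ so that $\mathbf F_1^\theta-\lambda\mathbf F_2^\theta$ is invertible for all $\theta$. The user draws a uniform matrix $\mathbf Z$ and an independent uniform $\mathbf G\in GL_L$, and sends
$$\mathbf X_1=\mathbf Z,\qquad \mathbf X_2=\mathbf Z+\mathbf G\mathbf F_1^\theta,\qquad \mathbf X_3=\mathbf Z+\lambda\mathbf G\mathbf F_2^\theta .$$
Server $j$ returns $\Phi(W\mathbf X_j)+S$.

Each answer is masked by $S$. Any two servers see a uniform matrix and an independent uniform invertible difference. Subtracting the first answer from the others gives the two-server answers for the database $W\mathbf G$. Thus the cost is multiplied by $3/2$, whatever the problem. For PIR with $K=2$, this gives the rate $4/9$ of [5].

### 4.2 Field size and decoding errors

We may replace $\mathbb F_q$ by any finite extension $\mathbb F$. For linear schemes, correctness and security are rank conditions, so they survive extension of scalars. Conversely, expanding in a basis turns an $\mathbb F$-linear scheme into an $\mathbb F_q$-linear scheme of the same cost. From now on the field is as large as needed.

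The following lemma is used in Sections 6–8.

**Lemma 1.** *Let $B=U=0$. Suppose a private, secure linear scheme of cost $D$ is correct for at least a fraction $1-\epsilon$ of the values of $\omega$, for each request. Then there is a zero-error linear scheme of cost at most $D/(1-\epsilon)$.*

*Proof.* Encode $\lceil(1-\epsilon)|\Omega|\rceil$ databases into $|\Omega|$ databases with an MDS code. This encoding commutes with the storage code. Assign the values of $\omega$ to the coded databases by a uniform bijection, and run the scheme on each with a fresh key. Fresh keys preserve security. A coalition sees a uniform arrangement of a multiset of queries that does not depend on $\theta$. Enough runs succeed to invert the encoding. ∎

### 4.3 Collusion and coding: Systems I and II

**Lemma 2 (from collusion to coding).** *Take a linear scheme for System I. Suppose the coalitions $\mathcal T_1,\dots,\mathcal T_n$ contain every server exactly $m$ times. Then every $[n,m]$ MDS code has a linear scheme for System II with the same cost.*

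*Proof.* Generate the original queries once. Send $Q_{\mathcal T_i}$ to coded Server $i$, which applies each of these maps to its share $Y_i$. This is private because $\mathcal T_i$ is a coalition.

For each original server $j$, the user receives
$$Q_j(Y_i)=\sum_{t=1}^m c_{i,t}\,Q_j(W^{(t)})$$
for exactly $m$ values of $i$. By the MDS property these determine $Q_j(W^{(t)})$ for all $t$. The original decoder now applies to each $W^{(t)}$. Both the download and the message length have been multiplied by $m$. ∎

**Lemma 3 (from coding to collusion).** *Take a linear scheme of cost $D$ for System II with an $[n,m]$ code. There are an integer $\ell$, linear maps $\Phi_i:\mathbb F^{K\times\ell}\to\mathbb F^{d_i}$ that do not depend on $\theta$, and $m\ell\times\ell$ matrices $\mathbf F_i^\theta$, for $i\in[1:n]$, such that:*

1. *$\sum_i d_i=Dm\ell$;*
2. *for each $\theta$, any $m$ of the matrices $\mathbf F_i^\theta$ concatenate to an invertible matrix;*
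3. *the vectors $\Phi_i(W\mathbf F_i^\theta)$, together with $\Sigma_\theta W$, determine $\Lambda_\theta W$.*

*If all $n$ original queries have the same distribution, the $\Phi_i$ can be taken equal. In any case, the $(n,m)$ threshold system has a linear scheme of cost $D$.*

*Proof.* Run $|\Omega|$ copies of the scheme on separate blocks of a longer database, using each value of $\omega$ once. Each share then consists of $|\Omega|$ blocks. Let $\ell$ be their total width, so that $L=m\ell$.

By privacy, the list of queries received by Server $i$ is a rearrangement of a list that does not depend on $\theta$. Let $\Phi_i$ apply that fixed list to the successive blocks of its argument. Up to order, the answers of Server $i$ are $\Phi_i(Y_i\boldsymbol\Pi_i^\theta)$ for a block permutation matrix $\boldsymbol\Pi_i^\theta$. Set
$$\mathbf F_i^\theta=c_i\otimes\boldsymbol\Pi_i^\theta .$$
Properties 1 and 3 hold by construction. Property 2 follows from
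$$[\mathbf F_{i_1}^\theta|\cdots|\mathbf F_{i_m}^\theta]=\big([c_{i_1}|\cdots|c_{i_m}]\otimes\mathbf I\big)\operatorname{diag}(\boldsymbol\Pi_{i_1}^\theta,\dots,\boldsymbol\Pi_{i_m}^\theta).$$
Servers with the same query distribution can use the same fixed list.

In the threshold system, draw $\mathbf G$ uniformly from $GL_L$. Send $\mathbf G\mathbf F_i^\theta$ to Server $i$, which returns $\Phi_i(W\mathbf G\mathbf F_i^\theta)$. By property 2, any $m$ servers see a uniform invertible matrix. The user knows $\Sigma_\theta W\mathbf G$, recovers $\Lambda_\theta W\mathbf G$ by property 3, and multiplies by $\mathbf G^{-1}$. ∎

**System I.** Let $\mathcal P$ and $\mathcal P'$ be patterns, possibly on different sets of servers, with $\tau\le\tau'$. Choose a rational optimal cover $x$ for $\mathcal P$ and a rational optimal dual solution $y$ for $\mathcal P'$. Let $m$ be a common denominator and $n=m\tau'$.

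List each $\mathcal T\in\mathcal P$ exactly $mx_{\mathcal T}$ times. Pad the list with empty sets to length $n$, and delete servers from its members until each server occurs exactly $m$ times. Lemmas 2 and 3 convert any linear scheme for $\mathcal P$ into an $(n,m)$ threshold scheme of the same cost.

Now let Server $j$ of $\mathcal P'$ play $my_j$ of these $n$ servers. A coalition of $\mathcal P'$ plays at most $m$ of them, so privacy holds. Therefore
$$\tau\le\tau'\quad\Longrightarrow\quad D^{\rm lin}(\mathcal P')\le D^{\rm lin}(\mathcal P).$$
Thus $D^{\rm lin}$ is a nondecreasing function of $1/\tau$ alone. This defines $\Delta$ on the rationals in $(0,1]$. Put $\Delta(0)=\delta$. Counting possible values of the demand gives $\Delta(r)\ge\delta$.

**System II.** The $N$ cyclic intervals of length $M$ contain each server $M$ times. Lemma 2, applied to the $(N,M)$ threshold system, gives $D^{\rm lin}\le\Delta(M/N)$. Lemma 3 gives the reverse inequality.

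### 4.4 Achievability for System III

We use an $N\times(E+n)$ matrix $[\boldsymbol\Gamma'|\boldsymbol\Gamma'']$, where $\boldsymbol\Gamma'$ is an $N\times E$ Vandermonde matrix with distinct nodes. We require any $E+n$ rows to be independent. Each such determinant is a nonzero polynomial in $\boldsymbol\Gamma''$. The resulting code has distance $U+2B+1$, so it corrects $U$ erasures and $B$ errors.

**Case 1: $0<T-E\le n$.** Put $m=T-E$ and take a linear $(n,m)$ threshold scheme of cost $D$. Relabel its servers by a uniform cyclic shift, and apply Lemma 2 with the cyclic intervals of length $m$. All coded servers now have the same query distribution. Lemma 3 gives a single map $\Phi$ with $d$ outputs, where $nd/L=D$, and matrices $\mathbf F_i^\theta$.

The user draws independent uniform $L\times\ell$ matrices $\mathbf Z_1,\dots,\mathbf Z_E$ and an independent uniform $\mathbf G\in GL_L$. The key consists of independent uniform $S_1,\dots,S_E\in\mathbb F^d$. Server $j$ receives $\mathbf X_j$ and returns $A_j$, where
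$$\mathbf X_j=\sum_e\Gamma'_{je}\mathbf Z_e+\sum_i\Gamma''_{ji}\mathbf G\mathbf F_i^\theta,\qquad A_j=\Phi(W\mathbf X_j)+\sum_e\Gamma'_{je}S_e .$$

*Correctness.* The answers are the encoding of the $E$ vectors $\Phi(W\mathbf Z_e)+S_e$ and the $n$ vectors $\Phi(W\mathbf G\mathbf F_i^\theta)$. The user recovers the latter and decodes as in Lemma 3.

*Security.* Any $E$ rows of $\boldsymbol\Gamma'$ are independent, so any $E$ answers are uniform given $(W,Q)$.

*Privacy.* For each $T$-set $\mathcal T$, fix an $m\times T$ matrix $\mathbf H_{\mathcal T}$ of rank $m$ with $\mathbf H_{\mathcal T}\boldsymbol\Gamma'_{\mathcal T}=0$. Put $\mathbf C=\mathbf H_{\mathcal T}\boldsymbol\Gamma''_{\mathcal T}$. Applying $\mathbf H_{\mathcal T}$ to the list $\mathbf X_{\mathcal T}$ gives
$$\mathbf G\Big[\sum_iC_{1i}\mathbf F_i^\theta\ \Big|\cdots\Big|\ \sum_iC_{mi}\mathbf F_i^\theta\Big].\tag{2}$$
The determinant of the bracket is a polynomial in $\boldsymbol\Gamma''$. It is nonzero: some $\boldsymbol\Gamma''$ gives $\mathbf C=[\mathbf I|\mathbf 0]$, and then property 2 applies. There are finitely many pairs $(\mathcal T,\theta)$. Over a large field we can therefore fix one $\boldsymbol\Gamma''$ for which all these determinants and the MDS determinants are nonzero.

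Now (2) is uniform on $GL_L$. Fix $E$ servers $\mathcal E\subset\mathcal T$. Given $\mathbf G$, the list $\mathbf X_{\mathcal E}$ is uniform. Finally, $\mathbf X_{\mathcal E}$ and (2) determine $\mathbf X_{\mathcal T}$ by a rule that does not involve $\theta$. Indeed, the kernel of $\mathbf H_{\mathcal T}$ is the column space of $\boldsymbol\Gamma'_{\mathcal T}$, which has no nonzero vector vanishing on $\mathcal E$. Hence the scheme is private.

*Cost.* The cost is $(N-U)d/L=\frac{N-U}nD$, and the key size is $Ed/L=\frac EnD$. Let $D\to\Delta(m/n)$.

**Case 2: $T-E>n$.** Take a single-server linear scheme with cost close to $\Delta(1)$. Its set of possible queries is the same for all requests, so a shortest one, $\Phi$, serves every request. Split $W$ into $n$ parts. The servers return the encoding of $S_1,\dots,S_E,\Phi(W^{(1)}),\dots,\Phi(W^{(n)})$. Nothing depends on $\theta$, and the other properties follow as in Case 1.

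**Case 3: $T\le E$.** We follow [6]. Take $L=n$ and a $\delta\times K$ matrix whose rows span $\Lambda_\theta$ modulo $\Sigma_\theta$. Let $\Psi_i^\theta$ apply this matrix to column $i$ of $W$. Send Server $j$ the map
$$\sum_e\Gamma'_{je}Z_e+\sum_i\Gamma''_{ji}\Psi_i^\theta,$$
where the $Z_e$ are independent uniform linear maps into $\mathbb F^\delta$. Mask the answers as before. Any $E\ge T$ queries are uniform, and the user recovers every $\Psi_i^\theta(W)$. The cost is $(N-U)\delta/n$ and the key size is $E\delta/n$.

**Monotonicity.** Given rationals $0\le r<r'<1$, choose $N,T,E$ with $T/N=r'$ and $(T-E)/(N-E)=r$, and let $B=U=0$. Setting the key to zero in the schemes above gives $(N,T)$ threshold schemes. Hence
$$\Delta(r')\le\frac N{N-E}\Delta(r)=\frac{1-r}{1-r'}\Delta(r).$$
So $(1-r)\Delta(r)$ is nonincreasing, the endpoint $r'=1$ being trivial.

## 5 Proof of Theorem 1: Converse for System III

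The next lemma removes the adversaries from any scheme, linear or not.

**Lemma 4.** *Take a scheme for System III and disjoint sets $\mathcal E,\mathcal N$ of $E$ and $n$ servers. There are keyless queries $Q'_j$, $j\in\mathcal N$, whose answers determine $\Lambda_\theta W$ given $\Sigma_\theta W$. Each $Q'_j$ is determined by $(Q_{\mathcal E},Q_j)$ and has the same answer length as $Q_j$. If the scheme is linear, then so is $Q'_j$, and*
$$\operatorname{rank}Q'_j\le\operatorname{rank}Q_{\mathcal E\cup\{j\}}-\operatorname{rank}Q_{\mathcal E}.\tag{3}$$

*Proof.* Fix $\theta$ and $\omega$. The prescribed answers of $\mathcal E\cup\mathcal N$ and the side information determine the demand. Otherwise two values of $(W,S)$ would agree on these and differ in the demand. Among the remaining servers, let $U$ be silent, let $B$ answer according to the first value, and let $B$ answer according to the second. The user could not distinguish the two values.

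Choose a possible value $a$ of $A_{\mathcal E}$, using only $Q_{\mathcal E}$. By security, $a$ is possible for every database. So there is a function $\sigma$, chosen from $Q_{\mathcal E}$ alone, with $Q_{\mathcal E}(W,\sigma(W))=a$ for all $W$. Define
$$Q'_j(W)=Q_j(W,\sigma(W)).$$
The user knows $a$ and can therefore decode.

In the linear case take $a=0$. The kernel of $Q_{\mathcal E}$ projects onto the space of databases, so $\sigma$ can be chosen linear. The right side of (3) is the rank of $Q_j$ on that kernel. ∎

### 5.1 The download cost

Let $\mathcal N$ consist of $n$ servers with the smallest $D_j$. The new cost is at most $n/(N-U)$ times the original cost.

If $T>E$, put $m=\min(n,T-E)$. Any $m$ new queries are determined by at most $T$ original queries. We have thus obtained an $(n,m)$ threshold scheme, which costs at least $\Delta(r)$ if it is linear. If $T\le E$, counting under a request that attains $\delta$ shows that the new cost is at least $\delta=\Delta(0)$.

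### 5.2 The key size

Let the scheme be linear with $S\in\mathbb F_q^s$, and let $E\ge1$. Fix a request that attains $\delta$. Let $e_i$ be the joint rank of $i$ queries, averaged over $\omega$ and over all $i$-sets of servers. By submodularity, $e_i$ is concave in $i$, with $e_0=0$.

The kernel of $Q_{\mathcal E}$ has dimension at least $KL$, so $e_E\le s$. Hence $e_{E+1}-e_E\le s/E$. Replace each $Q'_j$ by a basis of its rows, and average (3) over the choices of $\mathcal E$ and $\mathcal N$. Some choice has expected download at most $ns/E$. As in Section 5.1, this download is at least $\Delta(r)L$. Thus $s/L\ge\frac En\Delta(r)$, and Theorem 1 is proved. ∎

## 6 Proof of Theorem 2

### 6.1 Achievability when $P\mid K$

The cases $r=0$ and $r=1$ are immediate. For $r=M/N\in(0,1)$, Theorem 1 allows us to work in System II. We identify $\theta$ with the desired $P$-set.

We use the recursion of [12] with a rational parameter. Put $\alpha_K=1$ and $\alpha_i=0$ for $K-P<i<K$, and set
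$$\alpha_i=\frac r{1-r}\sum_{h=1}^P\binom Ph\alpha_{i+h},\qquad i=K-P,\dots,0 .$$
Let $\mu$ be the distribution on subsets $\mathcal J\subseteq[1:K]$ proportional to $\alpha_{|\mathcal J|}$. The recursion says that, for every $P$-set $\theta$, the event $\mathcal J\cap\theta=\emptyset$ has probability $r$ and is independent of $\mathcal J\setminus\theta$. Partitioning $[1:K]$ into $P$-sets gives $\mu(\emptyset)=r^{K/P}$.

**Structure.** Each server has $R$ slots, of which $\mu(\mathcal J)R$ have *type* $\mathcal J$. Put $L=N(1-r)R/P$. Choose $R$ so that all counts below are integer multiples of $N$. In a slot of nonempty type $\mathcal J$, Server $j$ returns
$$\sum_{k\in\mathcal J}Y_{j,k}\,g_k .$$
Here $Y_{j,k}$ is row $k$ of its share, and the user supplies vectors $g_k\in\mathbb F^{L/M}$ for that slot. The cost is
$$\frac{N(1-\mu(\emptyset))R}{L}=P\,\frac{1-r^{K/P}}{1-r}.$$

**Queries.** Fix a nonempty set $\mathcal I$ disjoint from $\theta$, and consider the slots with $\mathcal J\setminus\theta=\mathcal I$. At each server, a fraction $r$ of them are *clean*, meaning that $\mathcal J=\mathcal I$. Using cyclic intervals, arrange these slots in rows, each with one slot per server and exactly $M$ clean slots.

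In each row, use one fresh uniform vector $g_k$ for each $k\in\mathcal I$, common to all servers. For desired messages, use a fresh uniform vector in every slot. Each server sees independent uniform vectors, so the scheme is private.

**Correctness.** The undesired terms of a row form a storage codeword, which the clean slots determine. After cancellation, the user has $PL$ equations in the $PL$ desired symbols. We show that their determinant is a nonzero polynomial in the desired vectors.

Divide the slots of each type $\mathcal J$ evenly among the members of $\mathcal J\cap\theta$. By symmetry, each desired message owns $L/N$ slots at each server. Arrange its slots cyclically into $L/M$ groups, each from $M$ distinct servers. In group $h$, give the owner the $h$-th unit vector and the other desired messages the zero vector. The MDS property makes this system invertible.

By the Schwartz–Zippel lemma, random vectors fail with probability at most $PL/|\mathbb F|$. Letting the field grow and applying Lemma 1 gives the claimed upper bound on $\Delta(r)$.

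### 6.2 Converse

Fix an ordering of the requests and put $V_i=(\sum_{h\le i}\Lambda_{\theta_h})W$. Let $a_i$ be $H(A|V_i,Q)$ under request $\theta_{i+1}$, and let $b_i$ be the same entropy under $\theta_i$. Correctness gives
$$a_{i-1}=\delta_iL+b_i .$$
In System I, take an optimal cover $x$. Shearer's inequality under $\theta_{i+1}$, followed by (F1) to switch to $\theta_i$, gives
$$a_i\le\sum_{\mathcal T}x_{\mathcal T}H(A_{\mathcal T}|V_i,Q)\le\tau b_i .$$
In System II, (F2) and (F1) show that the conditional entropy of any $M$ answers does not depend on the request. The same argument with $M$-sets gives $a_i\le(N/M)b_i$.

In both systems $b_i\ge ra_i$. Iterating gives $\sum_jD_j\ge a_0\ge L\sum_i r^{i-1}\delta_i$. The bound for System III follows from the reduction in Section 5.1, which applies to all schemes. For multi-message PIR, an ordering that starts with $K/P$ disjoint requests matches Section 6.1. ∎

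## 7 Proof of Theorem 3

Put $r=M/N$ and $\gamma=1+r+\cdots+r^{K-2}$, with $\gamma=0$ if $K=1$. For $E\le M$, the claimed value of $1/C$ equals
$$\gamma+\frac N{N-E}\,r^{K-1}=\frac{N+(M-E)\gamma}{N-E}.\tag{4}$$

### 7.1 Achievability when $E\le M$

Start from Section 6.1 with $P=1$, which settles $E=0$. Here $\mu$ is a product distribution. Each server has $y=(1-r)r^{K-1}R$ slots of type $\{\theta\}$, so $Ny=r^{K-1}L$. All its other downloaded slots belong to rows.

For $E\ge1$, add $y_0=Ey/(N-E)$ slots per server that contain no message, enlarging $R$ if necessary. Mask the slots as follows.

- In each row, add a fresh uniform codeword of an $[N,E]$ MDS subcode of the storage code. A generic $E$-dimensional subcode is MDS, because any $E$ of the $c_j$ are independent.
- To the remaining $N(y+y_0)$ slots, add a uniform codeword of an MDS code of dimension $E(y+y_0)$.

If each server returns $d$ symbols, these masks use $Ed$ key symbols. The mask of Server $j$ is $\boldsymbol\Xi_j^\theta S$ for a $d\times Ed$ matrix, and any $E$ of these matrices stack to an invertible matrix. The user draws an independent uniform $\mathbf G\in GL_{Ed}$ and asks Server $j$ to use the matrix $\boldsymbol\Xi_j^\theta\mathbf G$.

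A single server sees a uniform matrix of rank $d$, so privacy is preserved. The masks of any $E$ servers are jointly uniform given the queries, so the scheme is secure.

In each row, the sum of interference and mask is still a storage codeword and can be cancelled. The $Ny_0=E(y+y_0)$ added slots determine the other masks. Decoding therefore proceeds as before, and Lemma 1 removes the error. The extra cost is $Ny_0/L=\frac E{N-E}r^{K-1}$, which gives (4).

### 7.2 Achievability when $E>M$

Appending generic coordinates to the $c_j$ gives an $[N,E]$ MDS code that contains the storage code. Use $R=MN$ rows in which every slot has type $[1:K]$, and put $L=(N-E)R$. As before, the vectors are uniform, common to a row for undesired messages, and independent for the desired message. Mask each row with a fresh uniform codeword of the larger code. This is private and secure.

The syndromes give $L$ equations in $W_\theta$. To see that their determinant is a nonzero polynomial, set the desired vectors to zero at $E$ servers per row, chosen cyclically. The syndrome then determines the other $N-E$ desired terms of the row. Each server retains $L/N$ slots, to which we assign unit vectors as in Section 6.1. The Schwartz–Zippel lemma and Lemma 1 give costs approaching $N/(N-E)$.

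### 7.3 Converse

Let $h_k=\frac1N\sum_jH(A_j|W_{[1:k]},S,Q)$, which does not depend on the request by (F1). Under request $k$, correctness and (F2), averaged over $M$-sets, give
$$Nh_{k-1}\ge H(A|W_{[1:k-1]},S,Q)=L+H(A|W_{[1:k]},S,Q)\ge L+Mh_k .$$
Hence $Nh_1\ge\gamma L$.

Under request 1, choose disjoint sets $\mathcal E$ and $\mathcal M$ of sizes $E$ and $(M-E)^+$. Then
$$\begin{aligned}H(A|Q)&\ge L+H(A_{\mathcal E}|W_1,Q)+H(A_{\mathcal M}|A_{\mathcal E},W_1,S,Q)\\&=L+H(A_{\mathcal E}|Q)+\sum_{j\in\mathcal M}H(A_j|W_1,S,Q),\end{aligned}$$
where the equality uses security and (F2). Averaging over the sets and applying Han's inequality yields
$$\Big(1-\frac EN\Big)H(A|Q)\ge L+(M-E)^+h_1 .$$
Since $\sum_jD_j\ge H(A|Q)$, the cost is at least (4) when $E\le M$, and at least $N/(N-E)$ otherwise. ∎

## 8 Proof of Theorem 4

The example uses the non-Fano matroid, whose dependence on the characteristic was exploited in network and index coding in [20], [21]. Replicated servers can rewrite their messages in characteristic three. We show that binary coded servers could match them only with nearly linear binary answers, which the matroid rules out.

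Let $v_1,\dots,v_7$ be the nonzero $0/1$ vectors in $\mathbb F_3^3$. For $\mathcal S\subseteq[1:7]$, let $\operatorname{rk}\mathcal S$ be the rank of $v_{\mathcal S}$. The binary database contains a file $X_e$ of three messages for each $e\in[1:7]$, and a file $V_{\mathcal S}$ of $9-2\operatorname{rk}\mathcal S$ messages for each nonempty $\mathcal S$. There are two kinds of request.

1. For each nonempty independent $\mathcal S$, the user wants $X_{\mathcal S}$ and knows all other files.
2. For each nonempty $\mathcal S$, the user wants $V_{\mathcal S}$ and knows all files except $V_{\mathcal S}$ and $X_{\mathcal S}$.

Here $\delta=9$, so every scheme costs at least 9.

### 8.1 Achievability with colluding servers

First consider the same requests over a large field $\mathbb F$ of characteristic three, with $L=1$. Server $j$ returns
$$A_j=\sum_e v_e\langle g_{j,e},X_e\rangle+\sum_{\mathcal S}\mathbf G_{j,\mathcal S}V_{\mathcal S}\in\mathbb F^3 .$$
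All coefficients are independent and uniform, except that requests of the second kind use $g_{3,e}=g_{1,e}+g_{2,e}$. Any two servers see independent uniform coefficients.

A request of the first kind yields three uniform linear equations in each wanted $X_e$. For the second kind, the unknown $X$-terms lie in
$$\{(u,u',u+u'):u,u'\in\operatorname{span}v_{\mathcal S}\},$$
which has dimension $2\operatorname{rk}\mathcal S$. Modulo this space, the user sees $V_{\mathcal S}$ through a uniform square matrix. In both cases the failure probability tends to zero as the field grows.

Lemma 1 gives zero-error ternary schemes with cost approaching 9. Encode each long binary message injectively as a ternary string, apply such a scheme blockwise, and encode the answers in bits. The relative overhead vanishes, so $D^*=9$.

### 8.2 Converse with coded servers

For random variables on $\mathbb F_2^a$, the Ruzsa distance is
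$$d[X;Z]=H(X'+Z')-\tfrac12H(X)-\tfrac12H(Z),$$
where $X',Z'$ are independent copies. It is nonnegative and satisfies the triangle inequality. Gowers, Green, Manners and Tao [22] proved that for all $X,Z$ there is a subspace $\mathcal H$ whose uniform variable $U_{\mathcal H}$ satisfies
$$d[X;U_{\mathcal H}]+d[Z;U_{\mathcal H}]\le11\,d[X;Z].\tag{5}$$

**Lemma 5.** *Let $Y_1,Y_2$ be independent and uniform on $\mathbb F_2^a$, and let $Y_3=Y_1+Y_2$. Let $f_j$ be a function of $Y_j$, let $\eta_j$ be its entropy given the other two functions, and put $\eta=\sum_j\eta_j$. For each $j$ there is a linear function $\pi_j$ of $Y_j$ with*
$$H(f_j|\pi_j)+H(\pi_j|f_j)\le12\eta .$$

*Proof.* By symmetry take $j=1$. Put $h_j=H(f_j)$. Pairwise independence gives $h_i-h_j=\eta_i-\eta_j$. Let $X_x$ be $Y_1$ conditioned on $f_1=x$, and let $Z_z$ be $Y_2$ conditioned on $f_2=z$. Since $H(Y_3|f_1,f_2)\le\eta_3+a-h_3$,
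$$\mathbb E_{x,z}\,d[X_x;Z_z]\le\eta_3-h_3+\frac{h_1+h_2}2=\frac{\eta_1+\eta_2}2\le\frac\eta2 .$$
Choose $z$ with $\mathbb E_x\,d[X_x;Z_z]\le\eta/2$. Apply (5) with an $x$ whose distance is at most this average. It gives $\mathcal H$ with $d[Z_z;U_{\mathcal H}]\le11\eta/2$, and hence $\mathbb E_x\,d[X_x;U_{\mathcal H}]\le6\eta$.

Let $\pi_1$ be $Y_1$ modulo $\mathcal H$. The last expectation equals
$$H(\pi_1|f_1)+\tfrac12\big(H(f_1)-H(\pi_1)\big)=\tfrac12\big(H(\pi_1|f_1)+H(f_1|\pi_1)\big).\qquad∎$$

Suppose a coded scheme has cost at most $9+\epsilon$. Let $V$ denote all the $V$-files, and define
$$h(\mathcal S)=\sum_{j=1}^3H(A_j|X_{\mathcal S^c},V,Q).$$
This function is monotone in $\mathcal S$ and, by (F1), does not depend on the request. Requests of the first kind give $h(\mathcal S)\ge3L\operatorname{rk}\mathcal S$ for independent $\mathcal S$, and hence for all $\mathcal S$.

Under the request of the second kind for $\mathcal S$, correctness and (F2) give
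$$\tfrac23h(\mathcal S)\le H(A|X_{\mathcal S^c},V,Q)\le(2\operatorname{rk}\mathcal S+\epsilon)L.\tag{6}$$
Thus $|h(\mathcal S)-3L\operatorname{rk}\mathcal S|\le\frac32\epsilon L$.

Now fix the request of the second kind for $[1:7]$. By (F2) and (6),
$$\sum_jH(A_j|A_{[1:3]\setminus\{j\}},V,Q)=3H(A|V,Q)-2h([1:7])\le3\epsilon L .$$
For each value of $(V,\omega)$, apply Lemma 5 to the answers as functions of the shares of the $X$-files. Replacing the answers by the linear functions $\pi_j$ changes each $h(\mathcal S)$ by at most $108\epsilon L$.

The entropy of $\pi_j$ given $X_{\mathcal S^c}$ is the dimension of the sum of the images of the blocks $e\in\mathcal S$. Take direct sums over $j$ and over the equiprobable values of $(V,\omega)$. We obtain binary subspaces $\mathcal L_1,\dots,\mathcal L_7$ and a number $t>0$ with
$$\Big|\dim\sum_{e\in\mathcal S}\mathcal L_e-t\operatorname{rk}\mathcal S\Big|\le37\epsilon t\qquad\text{for all }\mathcal S.\tag{7}$$

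We show that (7) is impossible for small $\epsilon$. Index the subspaces by their vectors $v_e$. By (7), each of the following steps changes dimensions by $O(\epsilon t)$, with absolute constants.

1. Quotient by the intersection of each of $\mathcal L_{100},\mathcal L_{010},\mathcal L_{001}$ with the sum of the other two. The sum of these three spaces becomes direct.
2. Intersect $\mathcal L_{011}$ with $\mathcal L_{010}+\mathcal L_{001}$, and treat $\mathcal L_{101}$ and $\mathcal L_{110}$ likewise.
3. Intersect $\mathcal L_{111}$ with $\mathcal L_{100}+\mathcal L_{011}$, with $\mathcal L_{010}+\mathcal L_{101}$, and with $\mathcal L_{001}+\mathcal L_{110}$.

Every vector of $\mathcal L_{111}$ now has a unique expression $a+b+c$ in the direct sum, and
$$(b+c,\ a+c,\ a+b)\in\mathcal L_{011}\times\mathcal L_{101}\times\mathcal L_{110}.$$
This triple determines the vector, and its entries sum to zero in characteristic two. Therefore
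$$\dim(\mathcal L_{011}+\mathcal L_{101}+\mathcal L_{110})\le2t+O(\epsilon t).$$
But $011$, $101$ and $110$ are independent over $\mathbb F_3$, so (7) requires dimension at least $3t-O(\epsilon t)$. Hence $\epsilon$ is bounded below by a positive absolute constant, and $D^*>9$. ∎

## 9 Conclusions

For one-round linear schemes, each linear retrieval problem has a single cost function. It governs arbitrary collusion patterns, non-colluding MDS storage, and threshold collusion with eavesdropped, Byzantine and unresponsive servers. The formula of [5] is one value of this function, multiplied by a factor that does not depend on the problem. Coding and collusion cease to be equivalent when an eavesdropper is added to both, or when nonlinear schemes are allowed.

Theorem 1 does not compute $\Delta$ in general, although it allows the computation to be done in whichever system is most convenient. It also does not cover arbitrary eavesdropping patterns, or coding and collusion together. Finally, Theorem 4 separates only coded from replicated storage. We do not know whether the statements of Theorem 1 for Systems I and III hold for unrestricted schemes.
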